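\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1}\par}
\newcommand{\step}[2]{\par\textbf{Step #1} (#2). }
\newcommand{\QED}{\hfill\textbf{Q.E.D.}}
\title{Time Series Reduction and Minimax Estimation under Spatial Near-Epoch Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper makes two contributions. First, we show that a near-epoch dependent (NED) field with an $\alpha$-mixing input, on an arbitrary finite metric space, becomes an NED time series with an $\alpha$-mixing input once its locations are suitably ordered and an arbitrarily small fraction of them is discarded. The series need not be stationary. If the locations are separated and balls of radius $r$ contain $O(r^\kappa)$ of them, lag $m$ corresponds to a distance of at least $m^{1/\kappa}$, up to a logarithmic factor. Second, we prove a converse when balls contain of order $r^\kappa$ locations and dependence decays algebraically. Suppose that the mixing rate outweighs the dependence of the mixing coefficients on cardinalities. Then, for every decision problem about the common marginal law, the minimax risk of $N$ spatial observations lies between those of time series of lengths $N(\log N)^{\pm C}$ whose decay exponents are divided by $\kappa$. On such designs, the decay exponent needed to attain a rate such as Stone's is exactly $\kappa$ times its time series value. This turns the ``effective dimension'' of Yuan and Spindler (2022), which appeared in sufficient conditions, into an exact scaling law.
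\end{abstract}

\section{Introduction}

Asymptotic theory for dependent data was first developed for time series, and its main tools rely on the order of time. This is true in particular of \emph{near-epoch dependence} (NED), whose theory runs from Ibragimov (1962) and McLeish (1975) to the central limit theorem of de Jong (1997). Spatial data have no such order, so the theory has been rebuilt one theorem at a time. Jenish and Prucha (2012) proved limit theorems for irregularly spaced NED fields, Jenish (2012) studied local linear regression, and Xu and Lee (2018) obtained an exponential inequality. Under other dependence conditions there are Bernstein inequalities (Valenzuela-Dom\'inguez, Krebs and Franke, 2017), moment inequalities (Blanchard, Carpentier and Zadorozhnyi, 2023), limit theorems on networks (Kojevnikov, Marmer and Song, 2021; Jiang, Wang, Wu and Xu, 2025) and strong approximations (Bonnerjee and Karmakar, 2026).

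Yuan and Spindler (2022) observed that data collected near finitely many lines behave like finitely many time series. They defined the effective dimension $d_2$ of a design by covering it with finitely many slabs having at most $d_2$ unbounded edges. They then gave sufficient conditions for the local linear estimator to attain the optimal uniform rate when dependence decays like $r^{-\gamma}$. Each of their conditions R2--R4 involves $\gamma$ and $d_2$ only through $\gamma/d_2$.

This suggests two questions. Is a spatial sample a time series even when it does not lie near a few lines? Is the ratio of decay exponent to dimension an artifact of blocking, or does it govern every statistical problem? There are two obstacles. Every ordering of a square grid places some neighbors far apart in time. Moreover, discarding the offending observations does not remove the shocks at their locations, on which the remaining observations still depend.

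Our first contribution is a reduction to time series that holds on every finite metric space, including designs with infill (Theorem \ref{T1}). It discards a prescribed small fraction of the locations and preserves the NED and mixing definitions of Yuan and Spindler. Inequalities for sums of nonstationary time series then transfer to the sum over \emph{all} locations (Corollary \ref{C1}). Under polynomial volume growth, algebraic rates and a moment condition, a $\beta$-mixing input can even be replaced by an i.i.d.\ sequence (Theorem \ref{T2}).

Our second contribution is a two-sided equivalence for algebraic rates on separated designs whose balls have volume of order $r^\kappa$ (Theorem \ref{T3}). For problems about the marginal law, it transfers minimax upper and lower bounds alike (Corollary \ref{C2}). We know of no earlier equivalence of this kind between spatial and time series models.

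Several ingredients are borrowed. The ordering uses the random partitions of Calinescu, Karloff and Rabani (2005) and Fakcharoenphol, Rao and Talwar (2004). Keeping the points that are padded at all scales is the idea of Mendel and Naor (2007), and distortion depending on neighbor rank appears in Abraham, Bartal and Neiman (2007). The new input is built with the inner product extractor (Chor and Goldreich, 1988), as in leakage-resilient storage (Dav\`i, Dziembowski and Venturi, 2010). Averaging over subsamples follows Janson (2004), and sampling on nested cells resembles Spinka (2020). In ergodic theory, Rudolph and Weiss (2000) transferred mixing results from $\mathbf Z$ to amenable groups by orbit equivalence, a notion made quantitative by Delabie, Koivisto, Le Ma\^itre and Tessera (2022).

Section 2 treats the locations and the NED conditions. Section 3 states the main theorems, Section 4 applies them, and Section 5 concludes. All proofs are in the Appendix.

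\section{Irregularly Spaced NED Random Fields}

We write $[n]=\{1,\dots,n\}$, with the usual distance. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of a statement, never on the sample size, the design or the field.

\subsection{Selection and Ordering of Locations}

A \emph{design} is a finite metric space $(\Gamma,\rho)$ with $N\ge2$ points, and $B(s,r)$ is its closed ball. The following assumptions, with $\kappa>0$ and $K\ge1$, are imposed only where stated.

\begin{assumption}\label{A1}
Distinct locations are at distance at least $1$, and $|B(s,r)|\le Kr^\kappa$ for all $s\in\Gamma$ and $r\ge1$.
\end{assumption}

\begin{assumption}\label{A2}
$|B(s,r)|\ge K^{-1}r^\kappa$ for all $s\in\Gamma$ and $1\le r\le\diam\Gamma$.
\end{assumption}

\begin{definition}[Effective dimension]
A design satisfying both assumptions is called \textbf{homogeneous with effective dimension $\kappa$}.
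\end{definition}

Without infill, the designs of Yuan and Spindler satisfy Assumption \ref{A1} with $\kappa=d_2$, after rescaling. Assumption \ref{A2} is an additional requirement. Homogeneous designs include lattice cubes ($\kappa=d$) and bounded separated perturbations of them. They also include evenly spaced points on an Archimedean spiral ($\kappa=2$) and Sierpi\'nski gasket graphs ($\kappa=\log_23$).

For $1\le m<N$, let $\ell(m)$ be the least $r$ such that some ball $B(s,r)$ contains more than $m$ locations. A \emph{weight} is a non-increasing $\omega:\{1,2,\dots\}\to(0,1]$ with $\sum_j\omega(j)/j\le1$. Given a weight and $\delta\in(0,1)$, set
\begin{equation}\label{g}
g(m)=\frac{\delta}{24}\min_{m\le j<N}\omega(j)\ell(j),\qquad g(m)=\infty\ \text{ for }m\ge N.
\end{equation}
This function converts lags into distances. Under Assumption \ref{A1} we have $\ell(m)\ge(m/K)^{1/\kappa}$, so the weight $c/\log^2(2j)$ gives $g(m)\ge c\delta m^{1/\kappa}/\log^2(2m)$. For $0<\nu<\min(1,1/\kappa)$, the weight $\nu j^{-\nu}/2$ gives
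\begin{equation}\label{gnu}
g(m)\ge g_\nu(m):=\frac{\delta\nu}{48K^{1/\kappa}}\,m^{1/\kappa-\nu}.
\end{equation}

\begin{proposition}\label{P1}
For every design, weight and $\delta\in(0,1)$, there are a random enumeration $s_1,\dots,s_N$ of $\Gamma$ and a random set $G\subset[N]$ with two properties. Each location belongs to $\{s_i:i\in G\}$ with probability $1-\delta$, and
\begin{equation}\label{sep}
\rho(s_i,s_j)\ge3g(|i-j|)\qquad\text{for all }i\in G,\ j\ne i.
\end{equation}
\end{proposition}

It follows that, for every positive non-decreasing $h\le g$,
\begin{equation}\label{ball}
B(s_i,h(m))\subset\{s_j:|j-i|<m\}\qquad(i\in G,\ m\ge1).
\end{equation}
The next result shows that the summability of $\omega(j)/j$ is necessary for keeping a fixed fraction of a grid.

\begin{proposition}\label{P2}
Let $d,n\ge2$. Let $\omega$ be positive and non-increasing, with $m^{1/(2d)}\omega(m)$ non-decreasing. If $t_1,\dots,t_n\in[M]^d$ satisfy $\|t_i-t_j\|\ge|i-j|^{1/d}\omega(|i-j|)$ for $i\ne j$, then
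\[
n\sum_{m\le n}\omega(m)/m\le C_dM^d .
\]
\end{proposition}

\subsection{NED Conditions}

Fix $p\ge1$. A field $Z=(Z_s)_{s\in\Gamma}$ takes values in a separable Banach space, for example $\mathbf R^D$. An input $\epsilon=(\epsilon_s)_{s\in\Gamma}$ takes values in standard Borel spaces, and $\epsilon_U=(\epsilon_s)_{s\in U}$. The functions $\psi_Z,\psi_\epsilon$ are positive, non-increasing and tend to zero, and we set $\psi_Z(\infty)=0$. The function $\phi$ is positive and non-decreasing in each argument.

\begin{definition}\label{D2}
$Z$ is $L^p$-NED on $\epsilon$ with coefficient $\psi_Z$ if
$\|Z_s-E[Z_s\mid\epsilon_{B(s,r)}]\|_p\le\psi_Z(r)$ for all $s\in\Gamma$ and $r\ge0$.
\end{definition}

\begin{definition}\label{D3}
The input is $\alpha$-mixing with coefficients $(\phi,\psi_\epsilon)$ if, for all disjoint nonempty $U,V\subset\Gamma$,
\[
\alpha(\epsilon_U,\epsilon_V):=\sup_{A\in\sigma(\epsilon_U),\,A'\in\sigma(\epsilon_V)}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le\phi(|U|,|V|)\,\psi_\epsilon(\rho(U,V)).
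\]
It is $\beta$-mixing if this bound holds for the total variation distance between the law of $(\epsilon_U,\epsilon_V)$ and the product of its two marginals.
\end{definition}

These are the NED and $\alpha$-mixing conditions of Jenish and Prucha (2012) and Yuan and Spindler (2022), with the scaling factors absorbed into $\psi_Z$. Since $\Gamma$ is finite, $Z$ is a measurable function of $\epsilon$. On $[n]$ with $\phi=1$, Definition \ref{D3} implies ordinary strong mixing between past and future. By \emph{algebraic coefficients} we mean
\begin{equation}\label{alg}
\psi_Z(r)=L(1\vee r)^{-\gamma},\qquad\psi_\epsilon(r)=Lr^{-\lambda},\qquad\phi(u,v)=(u+v)^\tau,
\end{equation}
where $L,\gamma,\lambda>0$ and $\tau\ge0$.

We now show how to move an NED field to another finite metric space $(\Lambda,\rho')$. Let $\Lambda_0\subset\Lambda$ and $f:\Lambda_0\to\Gamma$. Let $h\ge0$ be non-decreasing with $h(\infty)=\infty$, and suppose that
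\begin{equation}\label{expand}
\rho(f(x),f(y))\ge3h(\rho'(x,y))\qquad\text{for distinct }x,y\in\Lambda_0.
\end{equation}
For $U\subset\Lambda$, put $r_U(x)=\rho'(x,\Lambda\setminus U)$, with $r_\Lambda=\infty$, and
\[
U^*=\bigcup_{x\in U\cap\Lambda_0}B\big(f(x),h(r_U(x))\big)\subset\Gamma .
\]

\begin{proposition}\label{P3}
Let $Z$ be $L^p$-NED on $\epsilon$ with coefficient $\psi_Z$, and assume \eqref{expand}.
\begin{enumerate}
\item[(i)] For disjoint nonempty $U,V\subset\Lambda$, we have $\rho(U^*,V^*)\ge h(\rho'(U,V))$.
\item[(ii)] For every $\zeta>0$, an extension of the probability space carries an input $\eta=(\eta_y)_{y\in\Lambda}$ such that
\begin{align}
\|Z_{f(x)}-E[Z_{f(x)}\mid\eta_H]\|_p&\le2\psi_Z(h(r_H(x))),\label{pullN}\\
\alpha(\eta_U,\eta_V)&\le\alpha(\epsilon_{U^*},\epsilon_{V^*})+\zeta\label{pullM}
\end{align}
for every $x\in\Lambda_0$, every ball $H\subset\Lambda$ centered at $x$, and all disjoint nonempty $U,V\subset\Lambda$.
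\item[(iii)] If $\epsilon$ has independent coordinates and $h>0$, then \eqref{pullN} also holds for some $\eta$ with independent coordinates.
\end{enumerate}
\end{proposition}

\section{Equivalence with Time Series under NED}

Blocking arguments treat one spatial scale at a time and must be redone for each new statistic. In this section we handle all scales at once, before any statistic is chosen.

\subsection{Our Approach}

Proposition \ref{P1} ensures that retained observations far apart in time are far apart in space. The original input cannot simply be listed in the same order, because shocks at discarded locations can link distant times. We therefore encode the shocks around each retained location as a secret, shared among the times of a window. Only a set of times that contains the whole window can read the secret. As a result, distant sets of times can read only distant regions of space. The new input is artificial, but NED theory requires only that some input exists.

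Given an enumeration and a set $G$, define the series
\[
Y_i=Z_{s_i}1[i\in G],\qquad i\in[N].
\]

\begin{theorem}\label{T1}
Let $\Gamma$ be any design, and fix any realization of the enumeration and the set $G$ in Proposition \ref{P1}. Let $Z$ be $L^p$-NED with coefficient $\psi_Z$ on an $\alpha$-mixing input with coefficients $(\phi,\psi_\epsilon)$. Then an extension of the probability space carries a sequence $\eta_1,\dots,\eta_N$ such that
\begin{align*}
\|Y_i-E[Y_i\mid\eta_j:|j-i|\le m]\|_p&\le2\psi_Z(g(m+1)),\\
\alpha(\eta_U,\eta_V)&\le2\phi(|U|,|V|)\,\psi_\epsilon\big(g(\operatorname{dist}(U,V))\big)
\end{align*}
for all $i\in[N]$, all integers $m\ge0$ and all disjoint nonempty $U,V\subset[N]$.
\end{theorem}

No separation, slab structure or Euclidean embedding is assumed. The geometry, including any infill, enters only through $\ell$. The enumeration does not depend on the field, and $\phi$ is unchanged. For sums, averaging restores the discarded observations.

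\begin{corollary}\label{C1}
Let $S_N=\sum_{s\in\Gamma}Z_s$ and $T_N=(1-\delta)^{-1}\sum_{i\le N}Y_i$. For every continuous convex $\Phi\ge0$ and every $t>0$,
\[
E\Phi(S_N)\le\max E\Phi(T_N),\qquad
\mathbb P(\|S_N\|>2t)\le\max\frac1t\int_t^\infty\mathbb P(\|T_N\|>x)\,dx,
\]
where the maxima are over realizations of the enumeration and of $G$.
\end{corollary}

Thus every moment or Bernstein-type inequality valid for the nonstationary series in Theorem \ref{T1} gives an inequality on every design.

When $\tau>0$, mixing between a long past and a long future is not controlled uniformly in $N$. Under $\beta$-mixing this difficulty disappears, because the input can be made independent.

\begin{theorem}\label{T2}
Suppose Assumption \ref{A1} holds. Let $Z$ be $L^p$-NED on a $\beta$-mixing input, with coefficients \eqref{alg} and $\lambda>\kappa\tau$. Assume $\max_s\|Z_s\|_q\le L$ for some $q\in(p,\infty]$. Let $\delta\in(0,1)$ and
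\[
0<a<\min\Big\{\frac\gamma\kappa,\ \Big(\frac\lambda\kappa-\tau\Big)\Big(\frac1p-\frac1q\Big)\Big\}.
\]
There are a random enumeration and a random set $G$, depending only on the design and these parameters, that retain each location with probability $1-\delta$ and have the following property. For every realization, $(Y_i)$ has the law of a series that is $L^p$-NED on an i.i.d.\ sequence with coefficient $C(1+m)^{-a}$. Corollary \ref{C1} holds for this construction too.
\end{theorem}

\subsection{The Two-Sided Equivalence}

Fix $p$ and $\tau$. Let $\M(\Gamma;\gamma,\lambda,L)$ be the set of laws of fields on $\Gamma$ that are $L^p$-NED on some $\alpha$-mixing input with coefficients \eqref{alg}. We allow $\lambda=\infty$, which means that the input is independent. The corresponding time series class is $\M([n];a,b,L)$.

\begin{definition}
For a class $\M$ on $\Gamma$ and a class $\M'$ on $\Lambda$, write $\M\succeq\M'$ if there is a single injection $f:\Lambda\to\Gamma$ such that $(Z_{f(x)})_{x\in\Lambda}$ has law in $\M'$ whenever $Z$ has law in $\M$.
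\end{definition}

In words, any data set from $\M$ becomes a data set from $\M'$ by selecting and relabeling observations. The relation is transitive.

\begin{theorem}\label{T3}
Let $\Gamma$ be homogeneous with effective dimension $\kappa$ and $N\ge3$. Let $a>0$ and $b\in(0,\infty]$.
\begin{enumerate}
\item[(i)] Let $\delta,\vartheta\in(0,1)$ and $L>0$, and put $L'=C(1-\vartheta)^{-C}(L+\sqrt L)$, where $C$ is a suitable constant not depending on $\vartheta$ or $L$. For all $n_-\le(1-\delta)N$ and $n_+\ge(1+\delta)N$,
\begin{align*}
\M(\Gamma;\kappa a,\kappa b,L)&\succeq\M([n_-];\vartheta a,\vartheta b,L'),\\
\M([n_+];a,b,L)&\succeq\M(\Gamma;\vartheta\kappa a,\vartheta\kappa b,L').
\end{align*}
\item[(ii)] Suppose $b>\tau$. For all $L,L_0>0$ there is $C$ such that, for all $n_-\le N(\log N)^{-C}$ and $n_+\ge N(\log N)^C$,
\[
\M([n_+];a,b,L_0)\succeq\M(\Gamma;\kappa a,\kappa b,L)\succeq\M([n_-];a,b,L_0).
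\]
\item[(iii)] Let $\Gamma=[M]^d$ with $d\ge2$, and let $\tau=0$. If $\M(\Gamma;da,db,L)\succeq\M([n];a,b,L_0)$, then $n\le CN/\log N$.
\end{enumerate}
\end{theorem}

Part (i) nearly preserves the sample size, at an arbitrarily small cost in the exponents. Part (ii) preserves the exponents, at a logarithmic cost in the sample size. Part (iii) shows that a selection of observations cannot in general preserve both. The condition $b>\tau$ says that two balls of radius $r$ at distance $r$ become independent as $r$ grows. It is automatic when $\tau=0$.

If $\tau=0$ or $b=\infty$, Assumption \ref{A2} can be weakened in (i) and (ii). It suffices that every subset of at least two locations, with pairwise distances at least $r$, has at most $KNr^{-\kappa}$ points. This permits holes. It covers the designs of Yuan and Spindler without infill whose enclosing rectangle has comparable long edges and volume $O(N)$.

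\section{Applications of the Equivalence to Estimation}

A \emph{model} consists of a set $\mathcal P$ of marginal laws and, for each $P\in\mathcal P$, a set $\mathcal Q_P$ of admissible laws of pairs. A field belongs to the model, with parameter $P$, if each $Z_s$ has law $P$ and each $(Z_s,Z_t)$ with $s\ne t$ has law in $\mathcal Q_P$. Let $W(P,\theta)\ge0$ be any loss. Define
\[
\Risk(\Gamma;\gamma,\lambda,L)=\inf_{\hat\theta}\ \sup\ E\,W(P,\hat\theta(Z)),
\]
where the supremum is over the fields of the model with law in $\M(\Gamma;\gamma,\lambda,L)$. This covers random-design regression, density and quantile estimation, classification, and tests about $P$.

We also compare the decay needed to attain a given rate. Fix $\chi\in(0,\infty]$ and a positive sequence $\varrho_n$ with $\varrho_{n'}\asymp\varrho_n$ uniformly for $n\le n'\le2n$. Consider designs $\Gamma_N$ with $N$ points, one for each large $N$. Call the rate \emph{attainable at $\gamma$} if, for every $L$, some estimators satisfy $W(P,\hat\theta_N)=O_{\mathbb P}(\varrho_N)$ uniformly over the fields of the model in $\M(\Gamma_N;\gamma,\chi\gamma,L)$. Let $\gamma^*\in[0,\infty]$ be the infimum of such $\gamma$, and let $\gamma^*_{\rm time}$ be its value for $\Gamma_N=[N]$.

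\begin{corollary}[Minimax equivalence]\label{C2}
Let the designs $\Gamma_N$ be homogeneous with the same $\kappa$ and $K$. The following hold for every model and loss.
\begin{enumerate}
\item[(i)] If $\lambda>\kappa\tau$, then for large $N$,
\[
\Risk\Big(\big[\lceil N\log^CN\rceil\big];\tfrac\gamma\kappa,\tfrac\lambda\kappa,L\Big)\le\Risk(\Gamma_N;\gamma,\lambda,L)\le\Risk\Big(\big[\lfloor N/\log^CN\rfloor\big];\tfrac\gamma\kappa,\tfrac\lambda\kappa,L\Big).
\]
In particular, if the time series risk is $n^{-e+o(1)}$, the spatial risk is $N^{-e+o(1)}$.
\item[(ii)] For every $\tau\ge0$, we have $\gamma^*=\kappa\,\gamma^*_{\rm time}$.
\end{enumerate}
\end{corollary}

Consider the regression model of Yuan and Spindler, in which $\tau=0$ and $\chi=1$. Their conditions M1--M3, with fixed bounds, restrict only marginals and pairs. Take the sup-norm loss over a fixed set and Stone's rate $\varrho_N=(\log N/N)^{\alpha/(2\alpha+D)}$, where $\alpha$ is the smoothness and $D$ the number of regressors. Part (ii) shows that, on homogeneous designs, proportionality to the effective dimension holds for the exact threshold over all estimators. It reduces the computation of that threshold to a time series problem, which we do not solve here.

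Under infill, the relevant sample size is the size of a unit net.

\begin{corollary}[Infill]\label{C3}
Let $\tau=0$, $\lambda<\infty$ and $L\ge4^\lambda$, and suppose the model does not restrict pairs. Let $\Gamma$ contain a homogeneous design $\Gamma_0$ with effective dimension $\kappa$, such that every location is within distance $1$ of $\Gamma_0$. Then the bounds of Corollary \ref{C2}(i) hold for $\Risk(\Gamma;\gamma,\lambda,L)$ with $|\Gamma_0|$ in place of $N$.
\end{corollary}

Finally, we illustrate the transfer of a limit theorem.

\begin{corollary}[Central limit theorem]\label{C4}
Let the designs $\Gamma_N$ satisfy Assumption \ref{A1} with the same $\kappa$ and $K$. Let the fields be real, centered and $L^2$-NED with fixed coefficients \eqref{alg}, and let $\|Z_s\|_q\le L$ for some $q\in(2,\infty)$. Let the input be $\beta$-mixing, or $\alpha$-mixing with $\tau=0$. If
\[
\gamma>\frac\kappa2,\qquad\lambda>\kappa\Big(\tau+\frac q{q-2}\Big),\qquad\liminf_N\frac{\operatorname{Var}(S_N)}N>0,
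\]
then $S_N/\sqrt{\operatorname{Var}(S_N)}$ converges in law to $N(0,1)$. On every sequence of homogeneous designs the conclusion can fail at $\gamma=\kappa/2$, even with independent input.
\end{corollary}

For comparison, Jenish and Prucha (2012) require $\sum_rr^{d-1}\psi_Z(r)<\infty$ in $\mathbf R^d$, that is, $\gamma>d$. Corollary \ref{C4} halves this exponent and replaces $d$ by $\kappa$. Their theorem also covers $\alpha$-mixing with $\tau>0$, which Corollary \ref{C4} does not.

\section{Discussion and Conclusion}

We have shown that NED fields on arbitrary designs reduce to time series after a small deletion. On homogeneous designs with algebraic coefficients, the reduction can be reversed. For problems about the marginal law, the critical decay exponents then depend on the design only through $\kappa$. When $\lambda>\kappa\tau$, the same is true of polynomial minimax exponents.

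The results have three limitations. The series we construct are nonstationary, so theorems that require stationarity do not transfer. The converse does not cover designs whose dimension changes with the scale. Finally, Theorem \ref{T3}(iii) concerns selections of observations, and we do not know whether a logarithmic gap occurs between the minimax risks themselves.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abraham, I., Bartal, Y., \& Neiman, O. (2007). Local embeddings of metric spaces. \emph{Proc.\ 39th STOC}.

Blanchard, G., Carpentier, A., \& Zadorozhnyi, O. (2023). Moment inequalities for sums of weakly dependent random fields. arXiv:2306.16403.

Bollob\'as, B., \& Leader, I. (1991). Edge-isoperimetric inequalities in the grid. \emph{Combinatorica}, 11.

Bonnerjee, S., \& Karmakar, S. (2026). Strong approximations for dependent random fields. arXiv:2610.38202.

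Bradley, R. C. (2005). Basic properties of strong mixing conditions. \emph{Probability Surveys}, 2.

Calinescu, G., Karloff, H., \& Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. \emph{SIAM J.\ Comput.}, 34.

Chor, B., \& Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J.\ Comput.}, 17.

Dav\`i, F., Dziembowski, S., \& Venturi, D. (2010). Leakage-resilient storage. \emph{Proc.\ SCN 2010}.

Davidson, J. (1994). \emph{Stochastic Limit Theory}. Oxford University Press.

de Jong, R. M. (1997). Central limit theorems for dependent heterogeneous random variables. \emph{Econometric Theory}, 13.

Delabie, T., Koivisto, J., Le Ma\^itre, F., \& Tessera, R. (2022). Quantitative measure equivalence between amenable groups. \emph{Ann.\ Henri Lebesgue}, 5.

Fakcharoenphol, J., Rao, S., \& Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. \emph{J.\ Comput.\ System Sci.}, 69.

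Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab.\ Appl.}, 7.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms}, 24.

Jenish, N. (2012). Nonparametric spatial regression under near-epoch dependence. \emph{J.\ Econometrics}, 167.

Jenish, N., \& Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. \emph{J.\ Econometrics}, 170.

Jiang, W., Wang, Y., Wu, Z., \& Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Kojevnikov, D., Marmer, V., \& Song, K. (2021). Limit theorems for network dependent random variables. \emph{J.\ Econometrics}, 222.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Ann.\ Probab.}, 3.

Mendel, M., \& Naor, A. (2007). Ramsey partitions and proximity data structures. \emph{J.\ Eur.\ Math.\ Soc.}, 9.

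Rudolph, D. J., \& Weiss, B. (2000). Entropy and mixing for amenable group actions. \emph{Ann.\ of Math.}, 151.

Spinka, Y. (2020). Finitely dependent processes are finitary. \emph{Ann.\ Probab.}, 48.

Valenzuela-Dom\'inguez, E., Krebs, J. T. N., \& Franke, J. E. (2017). A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.

Xu, X., \& Lee, L.-F. (2018). Sieve maximum likelihood estimation of the spatial autoregressive Tobit model. \emph{J.\ Econometrics}, 203.

Yuan, Z., \& Spindler, M. (2022). Bernstein-type inequalities and nonparametric estimation under near-epoch dependence. arXiv:2208.11433.
\par\endgroup

\appendix
\section{Proofs Related to Section 2}

\pf{Proposition \ref{P1}}
\step1{Construction of the order}
Draw a uniformly random ranking of $\Gamma$ and an independent $V$, uniform on $[0,1)$. For $k\in\mathbf Z$ let $R_k=2^{k+V}$, and let $c_k(s)$ be the first-ranked point of $B(s,R_k)$. The map $c_k$ is constant for large $k$ and is the identity for very negative $k$. For $s\ne t$, take the largest $k$ with $c_k(s)\ne c_k(t)$, and put $s$ before $t$ if $c_k(s)$ is ranked before $c_k(t)$. This lexicographic order defines the enumeration.

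\step2{Construction of $G$}
Fix $s$. List $\Gamma$ deterministically as $u_0=s,u_1,\dots,u_{N-1}$, with $\rho_j=\rho(s,u_j)$ non-decreasing. Then $\rho_j\ge\ell(j)$ for $j\ge1$. Call $j\ge1$ a \emph{record} if $u_j$ is ranked before $u_0,\dots,u_{j-1}$. This has probability $1/(j+1)$. Call $s$ \emph{bad} if
\[
|\log_2(\rho_j/R_k)|\le\delta\omega(j)/2\quad\text{for some record $j$ and some }k\in\mathbf Z.
\]
Since $V$ is independent of the ranking, $\mathbb P(s\text{ is bad})\le\sum_j\delta\omega(j)/(j+1)\le\delta$. Discard the bad locations. Discard the others independently, with probabilities chosen so that each location survives with probability exactly $1-\delta$. Let $G$ index the survivors.

\step3{Separation}
Let $s$ survive, let $t$ be at lag $m\ge1$ from $s$, and put $x=\rho(s,t)$. Let $k$ be the largest level with $c_k(s)\ne c_k(t)$. The $m+1$ locations from $s$ to $t$ in the order share the same value of $c_{k+1}$, so $\ell(m)\le2R_k$. If $x\ge R_k/2$, then $x\ge\ell(m)/4\ge3g(m)$.

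Suppose $x<R_k/2$, and let $u_j$ be the first-ranked point of $B(s,R_k+x)$. This ball contains both $B(s,R_k)$ and $B(t,R_k)$. If $\rho_j\le R_k-x$, then $u_j$ would lie in both of them, giving $c_k(s)=c_k(t)$. Hence $|\rho_j-R_k|\le x$. In particular $j\ge1$ is a record and $\ell(j)\le2R_k$. Since $s$ is not bad,
\[
\frac{\delta\omega(j)}2<\Big|\log_2\frac{\rho_j}{R_k}\Big|\le-\log_2\Big(1-\frac x{R_k}\Big)\le\frac{2x}{R_k}.
\]
With $j'=j\vee m$, we obtain $x\ge\delta\omega(j')\ell(j')/8\ge3g(m)$. \QED

\pf{Proposition \ref{P2}}
We may enlarge $M$ to a power of two. Put $h(m)=m^{1/d}\omega(m)$ and $h(0)=0$. Partition the grid into the singletons $\{t_i\}$ and the maximal dyadic cubes containing no $t_i$. Label $\{t_i\}$ by $i$. Label every other cube by the index of some $t_i$ in its parent. Let $F(x)$ be the label of the cube containing $x$. If that cube has side $w$, then $\|x-t_{F(x)}\|\le2\sqrt d\,w$.

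For a grid edge $e=xy$, put $J_e=|F(x)-F(y)|$. If $e$ joins two cubes, the larger of side $w$, then $h(J_e)\le5\sqrt d\,w$. At most $2dw^{d-1}$ edges leave a cube of side $w$. Charging each edge to its larger cube gives
\begin{equation}\label{whit}
\sum_eh(J_e)\le10d^{3/2}M^d.
\end{equation}

By Bollob\'as and Leader (1991), at least $|A|^{1-1/d}$ grid edges leave any $A\subset[M]^d$ with $|A|\le M^d/2$. Let $m\le n/2$, and let $I\subset[n]$ be an interval of $m$ points. Both $F^{-1}(I)$ and its complement have at least $m$ points, so at least $m^{1-1/d}$ edges join them. There are at least $n/2$ such intervals, and an edge $e$ is counted for at most $2\min(J_e,m)$ of them. Therefore $nm^{1-1/d}\le4\sum_e\min(J_e,m)$, that is,
\[
n\omega(m)\le4\sum_eh(m)\min(J_e/m,1).
\]
The summand is at most $(m/J_e)^{1/(2d)}h(J_e)$ when $m\le J_e$, and at most $(J_e/m)^{1-1/d}h(J_e)$ when $m>J_e$. Sum over $m=2^k\le n/2$ and apply \eqref{whit}. The claim follows because $\sum_{m\le n}\omega(m)/m\le2\sum_{2^k\le n/2}\omega(2^k)$. \QED

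\medskip
The maximal correlation of two random elements is the supremum of the correlations between square-integrable functions of them.

\begin{lemma}\label{L1}
Let $H$ be a nonempty finite ordered set, $M\ge1$ and $e\in\mathbf F_2$. Let the shares $W_y=(v_y,w_y)\in\mathbf F_2\times\mathbf F_2^M$, $y\in H$, be uniformly distributed on the solutions of
\[
\sum_yv_y+\sum_{y<z}\langle w_y,w_z\rangle=e .
\]
Then every proper subfamily of the shares is uniformly distributed. For disjoint $H_1,H_2\subset H$, the maximal correlation of $W_{H_1}$ and $W_{H_2}$ is at most $2^{-M/2}$.
\end{lemma}

\pf{Lemma \ref{L1}}
The equation can be solved uniquely for any single $v_y$, which proves the first claim. It remains to consider a partition of $H$ into nonempty $H_1,H_2$. Let $\Sigma_i=\sum_{y\in H_i}w_y$. With respect to the uniform law, the shares have density
\[
1+\chi_1(W_{H_1})\chi_2(W_{H_2})(-1)^{\langle\Sigma_1,\Sigma_2\rangle}
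\]
for some $\pm1$-valued $\chi_1,\chi_2$. Under the uniform law $E_0$, the vectors $\Sigma_1,\Sigma_2$ are independent and uniform. For functions $F_i$ of $W_{H_i}$, put $\tilde F_i=E_0[F_i\chi_i\mid\Sigma_i]$. Then
\[
\operatorname{Cov}(F_1,F_2)=4^{-M}\sum_{u,u'}\tilde F_1(u)\tilde F_2(u')(-1)^{\langle u,u'\rangle}.
\]
The matrix $2^{-M/2}\big((-1)^{\langle u,u'\rangle}\big)$ is orthogonal. Hence the covariance is at most $2^{-M/2}\|F_1\|_2\|F_2\|_2$ in absolute value. \QED

\pf{Proposition \ref{P3}}
(i) For $x\in U\cap\Lambda_0$ and $y\in V\cap\Lambda_0$, both $r_U(x)$ and $r_V(y)$ are at most $\rho'(x,y)$. By \eqref{expand}, the two corresponding balls are at distance at least $h(\rho'(x,y))$.

(ii) For each $x\in\Lambda_0$ and each of the finitely many balls $H$ centered at $x$, let $B_{x,H}=B(f(x),h(r_H(x)))$. Encode $\epsilon_{B_{x,H}}$ as a sequence of bits by a Borel injection. Share each bit among the points of $H$ as in Lemma \ref{L1}, with $2^{-M/2}\le\zeta$. Conditionally on $\epsilon$, do this independently for all bits and all pairs $(x,H)$. Let $\eta_y$ collect the shares held by $y$.

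The variable $\epsilon_{B_{x,H}}$ is a function of $\eta_H$. For every $\eta_H$-measurable $X$ we have $\|Z_{f(x)}-E[Z_{f(x)}\mid\eta_H]\|_p\le2\|Z_{f(x)}-X\|_p$. Taking $X=E[Z_{f(x)}\mid\epsilon_{B_{x,H}}]$ proves \eqref{pullN}.

Now let $A\in\sigma(\eta_U)$ and $A'\in\sigma(\eta_V)$. The Cs\'aki--Fischer theorem (Bradley, 2005, Theorem 5.1) states that, for a sequence of independent pairs, the maximal correlation between all first components and all second components is the supremum of the maximal correlations within pairs. Applied conditionally on $\epsilon$, it gives
\[
|\mathbb P(A\cap A'\mid\epsilon)-\mathbb P(A\mid\epsilon)\mathbb P(A'\mid\epsilon)|\le\zeta .
\]
If $H\not\subset U$, the shares of $(x,H)$ held in $U$ are uniform, whatever the value of $\epsilon$. If $H\subset U$, then $r_H(x)\le r_U(x)$, so $B_{x,H}\subset U^*$. Thus $\mathbb P(A\mid\epsilon)$ is a $[0,1]$-valued function of $\epsilon_{U^*}$. Likewise, $\mathbb P(A'\mid\epsilon)$ is a $[0,1]$-valued function of $\epsilon_{V^*}$. Integrating over their level sets bounds their covariance by $\alpha(\epsilon_{U^*},\epsilon_{V^*})$ in absolute value. This proves \eqref{pullM}.

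(iii) Assign each $s\in\Gamma$ to one $y\in\Lambda_0$ minimizing $\rho(s,f(y))$. Let $\eta_y$ collect the inputs assigned to $y$. These collections are independent. Suppose that some $s\in B_{x,H}$ is assigned to $y\notin H$. Then $\rho(f(x),f(y))\le2h(r_H(x))\le2h(\rho'(x,y))$, contrary to \eqref{expand}. So $\epsilon_{B_{x,H}}$ is again a function of $\eta_H$. \QED

\section{Proofs Related to Section 3}

\pf{Theorem \ref{T1}}
Apply Proposition \ref{P3} with $\Lambda=[N]$, $\Lambda_0=G$, $f(i)=s_i$ and $h=g$. For $H=\{j:|j-i|\le m\}$ we have $r_H(i)\ge m+1$. This gives the NED bound for $i\in G$, and the bound is trivial for other $i$. By \eqref{ball}, $U^*\subset\{s_j:j\in U\}$, so $|U^*|\le|U|$. Part (i) of the proposition now yields
\[
\alpha(\epsilon_{U^*},\epsilon_{V^*})\le\phi(|U|,|V|)\,\psi_\epsilon\big(g(\operatorname{dist}(U,V))\big).
\]
Take $\zeta$ to be the minimum of the right side over the finitely many pairs $U,V$. \QED

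\pf{Corollary \ref{C1}}
Draw the enumeration and $G$ independently of $Z$. Then $E[T_N\mid Z]=S_N$, and Jensen's inequality gives the first bound. For the second, take $\Phi(x)=(\|x\|-t)_+$ and use Markov's inequality. \QED

\pf{Theorem \ref{T2}}
\step1{Construction of blocks}
Choose $0<\nu<\min(1,1/\kappa)$ so small that $\mu=(1-\nu)(1/\kappa-\nu)$ satisfies $\mu\gamma\ge a$ and $(\mu\lambda-\tau)(1/p-1/q)\ge a$. Use Proposition \ref{P1} and \eqref{gnu} with $\delta/2$ in place of $\delta$.

Let $2^Q\ge N$, and draw $\sigma$ independently and uniformly from $\{0,\dots,2^Q-1\}$. A \emph{block of level $k$} is a set $\{i\in[N]:j2^k\le i+\sigma<(j+1)2^k\}$. The only nonempty block of level $Q+1$ is $[N]$. Put
\[
c_0=\delta(1-2^{-\nu})/2,\qquad m_k=\lfloor c_02^{k(1-\nu)}\rfloor+1\le2^k .
\]
Remove $i$ from $G$ if $(i+\sigma)\bmod2^k<m_k-1$ for some $k\le Q$. A given location is removed with probability at most $c_0\sum_k2^{-k\nu}=\delta/2$. Thin further so that each location is retained with probability exactly $1-\delta$. This is the only property used in Corollary \ref{C1}.

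Fix a realization. Elements of $G$ in different blocks of level $k\le Q$ differ by at least $m_k$. Let $r_k=g_\nu(m_k)\ge c2^{k\mu}$. For a block $J$ of level $k\le Q$, define its core
\[
J^\circ=\bigcup_{i\in J\cap G}B(s_i,r_k),
\]
and let the core of the top block be $\Gamma$. Each core contains the cores of the two sub-blocks. By \eqref{ball}, $|J^\circ|\le3\cdot2^k$. By \eqref{sep}, distinct cores of level $k$ are at distance at least $r_k$. The $\beta$-mixing coefficient between two such cores is therefore at most $\beta_k:=C2^{-k(\mu\lambda-\tau)}$.

\step2{Coupling}
Take independent uniform variables $\xi_J$, one for each block of each level that meets $G$. We construct $X_J$, with the law of $\epsilon_{J^\circ}$, as a function of the variables attached to $J$ and its sub-blocks. At level $0$, generate $X_J$ from $\xi_J$.

Let $J$ have level $k+1$ and sub-blocks $J_1,J_2$. The variables $X_{J_1},X_{J_2}$ are independent, so their joint law is within total variation distance $\beta_k$ of the law of $(\epsilon_{J_1^\circ},\epsilon_{J_2^\circ})$. A sub-block that misses $G$ has an empty core and contributes nothing. Use $\xi_J$ to realize a maximal coupling of these two laws, and then to sample the remaining coordinates of $J^\circ$ from their conditional law. This is possible in standard Borel spaces. The resulting $X_J$ has the required law, and it extends both $X_{J_1}$ and $X_{J_2}$ except with probability at most $\beta_k$.

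At the top we obtain a copy $\tilde\epsilon$ of the input, and hence a copy $\tilde Z$ of the field. For $J$ of level $k$,
\[
\mathbb P(X_J\ne\tilde\epsilon_{J^\circ})\le\sum_{l\ge k}\beta_l\le C\beta_k .
\]
Attach $\xi_J$ to the first element of $J\cap G$. Generate all variables attached to time $i$ from one uniform variable $\eta_i$, where $\eta_1,\dots,\eta_N$ are independent.

\step3{NED bound}
Let $i\in G$ and $2^k\le m+1<2^{k+1}$. If $k>Q$, the window of radius $m$ contains all times and the error is zero. Otherwise let $J$ be the block of level $k$ containing $i$. Write $E[Z_{s_i}\mid\epsilon_{B(s_i,r_k)}]=\varphi(\epsilon_{J^\circ})$. The variable $\varphi(X_J)$ depends only on the $\eta_j$ with $|j-i|\le m$. Both $\varphi(X_J)$ and $\varphi(\tilde\epsilon_{J^\circ})$ have $L^q$ norm at most $L$. H\"older's inequality gives
\[
\|\tilde Z_{s_i}-\varphi(X_J)\|_p\le\psi_Z(r_k)+2L(C\beta_k)^{1/p-1/q}\le C2^{-ka}.
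\]
Passing to the conditional expectation costs a factor of $2$. \QED

\begin{lemma}\label{L2}
In Proposition \ref{P3}, let $\Lambda_0=\Lambda$ have pairwise distances at least $1$, and let $h(r)=c_1r^\mu$ with $c_1,\mu>0$. Let $\nu\in[0,1]$. If $\tau>0$ and $\lambda<\infty$, assume that $|U^*|\le c_2|U|^{1+\nu}$ for all $U\ne\Lambda$. Then
\[
\M(\Gamma;\gamma,\lambda,L)\succeq\M\Big(\Lambda;\mu\gamma,\frac{\mu\lambda}{1+\nu},L'\Big),\qquad
L'=2\max\big\{Lc_1^{-\gamma},\,(Lc_2^\tau c_1^{-\lambda})^{1/(1+\nu)}\big\}.
\]
The second entry of the maximum is omitted when $\lambda=\infty$.
\end{lemma}

\pf{Lemma \ref{L2}}
The map $f$ is injective by \eqref{expand}. A ball $H$ of radius $r$ around $x$ has $r_H(x)\ge1\vee r$, so \eqref{pullN} gives the NED bound. For $\lambda=\infty$, use Proposition \ref{P3}(iii). Otherwise,
\[
\alpha(\epsilon_{U^*},\epsilon_{V^*})\le Lc_2^\tau c_1^{-\lambda}(|U|+|V|)^{\tau(1+\nu)}\rho'(U,V)^{-\mu\lambda}.
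\]
The left side is at most $1$, so the bound remains true when the right side is raised to the power $1/(1+\nu)$. Apply \eqref{pullM} with $\zeta$ sufficiently small. \QED

\pf{Theorem \ref{T3}}
In Steps 1 and 2, the constants $c,C$ do not depend on $\nu$.

\step1{From space to time}
Let $\nu=(1-\vartheta)/(1+\kappa)$. Use Proposition \ref{P1} and \eqref{gnu} with $\delta/2$, and fix a realization with $|G|\ge(1-\delta/2)N$. Put $c_0=\delta(1-2^{-\nu})/6\ge c\nu$.

Consider the dyadic intervals $(j2^k,(j+1)2^k]$ with $1\le2^k<2N$. As long as one of them contains at least one but fewer than $c_02^{k(1-\nu)}$ elements of $G$, delete those elements. Each interval is emptied at most once, and at most $3N2^{-k}$ intervals of length $2^k$ meet $[N]$. Hence at most $3Nc_0\sum_k2^{-k\nu}=\delta N/2$ elements are deleted. Let $i_1<i_2<\cdots$ be the survivors, and define $f(x)=s_{i_x}$ for $x\in[n_-]$. Since $|i_x-i_y|\ge|x-y|$, condition \eqref{expand} holds with $h=g_\nu$.

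Let $U\ne[n_-]$, and let $I$ be a maximal run of $u$ consecutive elements of $U$. Then $r_U\le u$ on $I$. Choose $k$ with $u\le2^k<2u$. The indices $i_x$, $x\in I$, are consecutive survivors, so they meet at most $2+2^{k\nu}/c_0$ dyadic intervals of length $2^k$. By \eqref{ball}, the locations that $I$ contributes to $U^*$ have indices in these intervals or their neighbors. Their number is at most $3\cdot2^k(2+2^{k\nu}/c_0)\le C\nu^{-1}u^{1+\nu}$. Summing over runs gives $|U^*|\le C\nu^{-1}|U|^{1+\nu}$.

Apply Lemma \ref{L2} with $\mu=1/\kappa-\nu$, $c_1=c\nu$ and $c_2=C/\nu$. Since $\kappa\mu/(1+\nu)\ge\vartheta$, the first relation in (i) follows.

\step2{From time to space}
Now let $\nu=(1-\vartheta)/2$ and $\mu=\kappa(1-\nu)$. For $k\ge0$, let $A_k\subset\Gamma$ be a maximal set with pairwise distances at least $2^k$. Thus $A_0=\Gamma$. Let $p_k$ map each location to a point of $A_k$ at distance less than $2^k$, and put $q_k=p_k\circ\dots\circ p_0$. Then $\rho(s,q_k(s))<2^{k+1}$. The nonempty fibers of $q_k$ are the \emph{cells of level $k$}. They form nested partitions and have diameter less than $2^{k+2}$. There is a single cell when $2^k>\diam\Gamma$.

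The balls of radius $2^k/3$ around the points of $A_k$ are disjoint. For $2^k\le\diam\Gamma$ and $R\ge2^k$, Assumptions \ref{A1} and \ref{A2} therefore give
\begin{equation}\label{pack}
|A_k|\le CN2^{-k\kappa},\qquad|A_k\cap B(s,R)|\le C(R/2^k)^\kappa .
\end{equation}

Order $\Gamma$ so that every cell is an interval. Place the locations on the positive integers in this order, as follows. Between two consecutive locations, leave $\lfloor c_02^{k\mu}\rfloor$ unused times for each level $k$ at which they lie in different cells. Let $f(s)$ be the time given to $s$. By \eqref{pack}, the number of unused times is at most $CNc_0\sum_k2^{-k\kappa\nu}$. This is at most $\delta N$ if $c_0=c\nu\le1$ with $c$ small. Hence $f$ maps into $[n_+]$.

Let $s\ne t$, and let $k$ be the largest level at which they lie in different cells. Then $\rho(s,t)<2^{k+3}$ and $|f(s)-f(t)|\ge c_02^{k\mu}$. So \eqref{expand} holds for $f:\Gamma\to[n_+]$, with $h(r)=c_1r^\mu$ and $c_1=8^{-\kappa}c_0/3$.

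It remains to bound $|U^*|$ for $U\ne\Gamma$. A cell of level $k$ has at most $C2^{k\kappa}$ points. By \eqref{pack}, it contains at most $C2^{(k-j)\kappa}$ cells of level $j<k$. Its image under $f$ therefore lies in an interval of length at most
\[
C2^{k\kappa}+\sum_{j<k}C2^{(k-j)\kappa}c_02^{j\mu}\le C2^{k\kappa}.
\]
Let $U_k=\{s\in U:2^k\le r_U(s)<2^{k+1}\}$. For $s\in U_k$, the ball $B(s,2^{k-1})$ lies in $U$ and has at least $c2^{k\kappa}$ points. So at most $C\log(2|U|)$ of the sets $U_k$ are nonempty.

Choose one point of $U_k$ in each cell of level $k$ that meets $U_k$. By \eqref{pack}, each location lies in at most $C$ of the balls of radius $2^{k-1}$ around the chosen points. Hence at most $C|U|2^{-k\kappa}$ cells meet $U_k$. The points of $U_k$ in one cell contribute at most $C2^{k\kappa}+2h(2^{k+1})\le C2^{k\kappa}$ times to $U^*$. It follows that
\[
|U^*|\le C|U|\log(2|U|)\le C\nu^{-1}|U|^{1+\nu}.
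\]
Since $\mu/(1+\nu)\ge\vartheta\kappa$, Lemma \ref{L2} gives the second relation in (i).

\step3{Exact exponents}
Take $\delta=1/2$ and $\vartheta=1-1/\log N$ in (i). We have $\diam\Gamma\le(KN)^{1/\kappa}$, so $r^{1-\vartheta}\le C$ for all distances that occur. The exponents can thus be restored at the cost of a constant. With $\Psi(x)=(\log N)^C(x+\sqrt x)$, we get for every $x>0$
\begin{align}
\M(\Gamma;\kappa a,\kappa b,x)&\succeq\M([\lfloor N/2\rfloor];a,b,\Psi(x)),\label{down}\\
\M([2N];a,b,x)&\succeq\M(\Gamma;\kappa a,\kappa b,\Psi(x)).\label{up}
\end{align}

Next we reduce the constant by subsampling. For an integer $M\ge1$ and $n'\ge Mn$, the map $i\mapsto Mi$ from $[n]$ to $[n']$ satisfies \eqref{expand} with $h(r)=Mr/3$. A maximal run of $u$ elements of $U\ne[n]$ contributes at most $2Mu$ points to $U^*$. Lemma \ref{L2} with $\nu=0$ gives
\begin{equation}\label{sub}
\M([n'];a,b,x)\succeq\M\big([n];a,b,CxM^{-\min(a,\,b-\tau)}\big).
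\end{equation}

For the right half of (ii), use \eqref{down} with $x=L$. Then use \eqref{sub}, with $M$ of the order of a large power of $\log N$, to reduce $\Psi(L)$ to at most $L_0$. For the left half, choose $x=(\log N)^{-C'}$ with $\Psi(x)\le L$. Use \eqref{sub} with $n=2N$ and a similar $M$ to reduce $L_0$ to at most $x$, and then apply \eqref{up}.

When $\tau=0$ or $b=\infty$, no bound on $|U^*|$ is needed. Assumption \ref{A2} is then used only for the first bound in \eqref{pack} and for the bound on $\diam\Gamma$. Both follow from the weaker condition stated after the theorem.

\step4{Necessity of a loss}
Let $f$ realize the relation in (iii). Fix $i\ne j$, and put $s=f(i)$, $t=f(j)$, $r=\|s-t\|$, $m=|i-j|$ and $e=\min(a,b)$. We construct a real field in $\M(\Gamma;da,db,L)$, bounded by $2$, with $\operatorname{Cov}(Z_s,Z_t)=\theta:=\min(L,1)r^{-de}$.

If $a\le b$, let the input consist of independent symmetric signs. Put $Z_s=\epsilon_s+\theta\epsilon_t$ and $Z_x=\epsilon_x$ for $x\ne s$. If $b<a$, let $Z=\epsilon$ consist of symmetric signs, independent except that the pair at $s,t$ has correlation $\theta$.

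By assumption, the selected series lies in $\M([n];a,b,L_0)$. Replace its $i$th and $j$th terms by their conditional expectations given windows of radius $m/3$. These windows are at distance at least $m/3$. The NED bound and the covariance inequality for bounded variables give $\theta\le Cm^{-e}$. Hence $\|f(i)-f(j)\|\ge c|i-j|^{1/d}$ for all $i\ne j$. Proposition \ref{P2} with constant $\omega$ gives $n\log n\le CN$, and so $n\le CN/\log N$. \QED

\section{Proofs Related to Section 4}

\pf{Corollary \ref{C2}}
An injective selection of observations preserves membership of the model and the parameter $P$. If $\M\succeq\M'$, every estimator for $\M'$ can thus be applied to data from $\M$, and it keeps its uniform guarantees. Part (i) follows from Theorem \ref{T3}(ii).

For (ii), use Theorem \ref{T3}(i) with $\delta=1/2$. Suppose the rate is attainable for time series at $a_0$, and let $\gamma>\kappa a_0$. The first relation, with $a=\gamma/\kappa$, $\vartheta=a_0/a$ and $n_-=\lfloor N/2\rfloor$, shows that it is attainable on $\Gamma_N$ at $\gamma$. Conversely, suppose it is attainable on $\Gamma_N$ at $\gamma$, and let $a>\gamma/\kappa$. The second relation, with $\vartheta=\gamma/(\kappa a)$ and $N=\lfloor n_+/2\rfloor$, shows that it is attainable for time series at $a$. \QED

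\pf{Corollary \ref{C3}}
Apply Proposition \ref{P3} to the inclusion $\Gamma_0\subset\Gamma$, with $h(r)=r/3$. This gives $\Risk(\Gamma;\gamma,\lambda,L)\le\Risk(\Gamma_0;\gamma,\lambda,CL)$.

Conversely, a nearest-point map $f:\Gamma\to\Gamma_0$ satisfies \eqref{expand} with $h(r)=(r-2)_+/3$, and $h(r)\ge r/6$ for $r\ge4$. Let $Z$ have law in $\M(\Gamma_0;\gamma,\lambda,cL)$ with $c$ small. By Proposition \ref{P3}, the field $(Z_{f(s)})_{s\in\Gamma}$ satisfies the NED bound with constant $L$. It also satisfies the mixing bound at distances $r\ge4$. For $r<4$ that bound is automatic, since $Lr^{-\lambda}\ge1$. Marginals are preserved, so $\Risk(\Gamma_0;\gamma,\lambda,cL)\le\Risk(\Gamma;\gamma,\lambda,L)$. Now apply Theorem \ref{T3}(ii) to $\Gamma_0$. \QED

\pf{Corollary \ref{C4}}
We use two time series results. Let $(Y_i)_{i\le N}$ be a centered triangular array with $\|Y_i\|_q\le Cc_i$ and $L^2$-NED errors at most $Cc_i(1+m)^{-a}$, where $a>1/2$. Suppose the input has strong mixing coefficients at most $Cm^{-b}$, where $b>q/(q-2)$.
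\begin{enumerate}
\item[(a)] We have $E(\sum_iY_i)^2\le C'\sum_ic_i^2$, where $C'$ depends only on $C,a,b,q$ (McLeish, 1975; Davidson, 1994, Chapters 16--17).
\item[(b)] If $c_i=1$ and $\liminf N^{-1}\operatorname{Var}(\sum_iY_i)>0$, the standardized sum converges in law to $N(0,1)$ (de Jong, 1997, Theorem 2).
\end{enumerate}

For each fixed $\delta$, our series $(Y_i)$ satisfies these dependence conditions. In the $\alpha$-mixing case this follows from Theorem \ref{T1} and \eqref{gnu} with $\nu$ small. In the $\beta$-mixing case it follows from Theorem \ref{T2}, because $(\lambda/\kappa-\tau)(1/2-1/q)>1/2$.

For $A\subset\Gamma_N$, apply Corollary \ref{C1} with $\delta=1/2$ to the field $Z_s1[s\in A]$. By (a), with $c_i=1[s_i\in A]$, we get $E(\sum_{s\in A}Z_s)^2\le C|A|$.

Now fix a small $\delta$, and choose for each $N$ a realization with $|G|\ge(1-\delta)N$. Then $\|S_N-\sum_iY_i\|_2\le C\sqrt\delta\,\|S_N\|_2$ for large $N$, with $C$ independent of $\delta$. So (b) applies to $\sum_iY_i$, and the two standardized sums differ by at most $2C\sqrt\delta$ in $L^2$. Let $N\to\infty$ and then $\delta\to0$.

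For the last claim, take independent symmetric signs $(e_s)_{s\in\Gamma_N}$ and $e'$. Let the input at $s$ be $e_s$, and add $e'$ to the input at one location. Put $Z_s=e_s+N^{-1/2}e'$. The NED error vanishes for $r\ge\diam\Gamma_N$. For smaller $r$ it is at most $N^{-1/2}\le K^{1/2}(1\vee r)^{-\kappa/2}$. We have $\operatorname{Var}(S_N)=2N$, and the characteristic function of $S_N/\sqrt N$ converges to $e^{-t^2/2}\cos t$, which is not Gaussian. \QED

\end{document}
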